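\documentclass{llncs}
\usepackage{times}
\usepackage{latexsym}
\usepackage{amsmath}

\newtheorem{mytheorem}{Proposition}
\newcommand{\myproof}{\noindent {\bf Proof:\ \ }}
\newcommand{\myqed}{\mbox{$\Box$}}
\newcommand{\asg}[1]{\langle #1 \rangle}

\begin{document}

\title{A Direct Proof that Every Simple Ordering\\ Has a Hard Symmetry Group}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle
\sloppy

\begin{abstract}
A standard way to break symmetry is to keep only the smallest
assignment in each symmetry class. Narodytska and Walsh proved that,
for every ordering in which assignments and their positions can be
computed from each other in polynomial time, there is a group of
bijections on complete assignments for which recognising the smallest
assignment is NP-hard. Their proof rests on the hardness of the
Lex-Leader method for row and column symmetry. We give a proof of a
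few lines that needs only the NP-completeness of SAT. Our group is
cyclic, its elements can be applied in polynomial time, and the
recognition problem is coNP-complete. We also show, with a single
reduction from {\sc Clique}, that finding the smallest row and column
permutation of a 0/1 matrix is NP-hard for the lexicographical, Gray
code and Snake-Lex orderings. These three results were previously
proved separately.
\end{abstract}

\section{Introduction}

The solutions of a combinatorial problem often come in symmetric
families. In a timetable, for example, we can exchange two identical
rooms without violating any constraint. A solver needs just one
solution from each family, so it is common to order the assignments
and to post constraints that keep only the smallest. With the
lexicographical ordering, this is the Lex-Leader method of Crawford
{\em et al.} \cite{clgr}. They showed that recognising the smallest
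assignment is NP-hard, even for a matrix with interchangeable rows
and columns.

We might hope to do better with another ordering, such as the Gray
code or the Snake-Lex ordering \cite{snakelex}. The main result of
Narodytska and Walsh \cite[Proposition 3]{nw}, which also appears in
\cite{walsh}, rules this out in the worst case. It concerns
{\em simple} orderings, in which we can pass between assignments and
positions in polynomial time, and it allows a symmetry to be any
bijection on complete assignments that preserves solutions. For each
simple ordering, some symmetry group makes it NP-hard to recognise
the smallest assignment in a class. The only proof we know of has
three ingredients: the hardness theorem of \cite{clgr}, a proposition
on how symmetries behave under reformulation, and a bijection that
carries the lexicographical ordering onto the given one. The
difficulty lies in the first of these.

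Several related results are known. Blass and Gurevich \cite{bg}
showed that the first member of an equivalence class of strings can
be NP-hard to compute even when another canonical member is easy to
compute. Walsh \cite[Proposition 2]{walsh} gave a direct reduction
from SAT for the reverse lexicographical ordering, but regarded it as
artificial because the group is itself hard to decide. Scheder and
Tantow \cite{st} used Chinese remaindering to show that finding the
lexicographically smallest assignment is NP-hard for cyclic groups of
variable symmetries. Anders {\em et al.} \cite{abr} showed that
generating any sound and complete constraints for row and column
symmetry in polynomial time would put graph isomorphism in coNP.

This paper has two independent parts. We first prove the main result
of \cite{nw} directly from SAT. Each truth assignment $t$ names one
symmetry, which is easy to apply, and this symmetry makes a certain
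assignment smaller exactly when $t$ satisfies the formula. No
matrices, gadgets or earlier results on symmetry are needed. We then
turn to finding the smallest 0/1 matrix up to row and column
symmetry. One short reduction covers the lexicographical, Gray code
and Snake-Lex orderings.

\section{Background}

We use the definitions of \cite{nw}. For each $n$, there are $n$
variables, each with a finite domain of at least two values. A
{\em symmetry} is a permutation of the complete assignments that
preserves the set of solutions. It need not be induced by a
permutation of variables or values. The main result of \cite{nw} is
stated for this general notion, as its authors point out. We impose
no problem constraints, so every assignment is a solution. A
{\em symmetry group} is a group of symmetries, and its orbits are the
{\em symmetry classes}. The class of $A$ is written $[A]$. In
statements about complexity, an ordering or a group means a family
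with one member for each $n$. Symmetry breaking constraints are
{\em sound and complete} when they keep exactly one member of each
class.

We rely on two published results: satisfiability of CNF formulas
(SAT) is NP-complete \cite{cook}, and so is deciding whether a given
graph has a clique of a given size ({\sc Clique}) \cite{karp}. We fix
a standard encoding in which each $k$-bit string $x$ describes a
formula $\varphi_x$ over $k$ Boolean variables, not all of which need
occur. Malformed strings describe the false formula, and a
description can be padded to any greater length. We identify $k$-bit
strings with the integers modulo $2^k$, and write
$\varphi_x(w) \in \{0,1\}$ for the value of $\varphi_x$ under the
truth assignment $w$. SAT remains NP-complete for formulas with
$\varphi_x(0)=0$, since we can add a positive unit clause on a new
variable. We write $\oplus$ for exclusive or.

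NP-hardness is meant under polynomial time Turing reductions, so a
coNP-complete problem is NP-hard. This is also the sense in which the
proof in \cite{nw} gives NP-hardness. The problem constructed there
is in coNP, because a row and column permutation certifies that an
assignment is not the smallest.

\section{Simple Orderings}

Let $\preceq$ be a total ordering on complete assignments, with
positions numbered from 0 and written in binary. It is {\em simple}
if the map from assignments to positions and its inverse are both
computable in time polynomial in $n$ \cite{nw}.

We give three examples on 0/1 variables. In the
{\em lexicographical} ordering, we find the first bit at which two
vectors differ, and the vector with 0 there is smaller. In the
{\em Gray code} ordering, each 1 reverses the ordering of the bits
that follow it. So the vector with 0 at the first difference is
smaller if the common prefix has an even number of ones, and is
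larger otherwise. We apply both orderings to a matrix by reading it
row by row. The {\em Snake-Lex} ordering also reads a matrix row by
row and compares lexicographically, but it reads the even rows from
right to left. All three orderings are simple. For the Gray code, the
$i$th bit of the position is the exclusive or of the first $i$ bits
of the vector.

\section{Complexity of Symmetry Breaking}

We come to the main result. Its first sentence is Proposition 3 of
\cite{nw}. The second records what else our proof gives.

\begin{mytheorem}
\label{p:main}
For every simple ordering $\preceq$, there is a symmetry group
$\Sigma$ on complete assignments for which it is NP-hard to decide
whether a given assignment $A$ is the $\preceq$-smallest member of
$[A]$. Moreover, this problem is coNP-complete, and $\Sigma$ is
generated by one symmetry whose $t$th power can be applied in
polynomial time, given $t$ in binary.
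\end{mytheorem}
\myproof
Let $k=\lfloor (n-1)/2 \rfloor$, so there are at least $2^{2k+1}$
assignments. For $k$-bit strings $x,w$ and a bit $b$, let
$\asg{x,b,w}$ be the assignment whose position in $\preceq$ has the
binary expansion $xbw$. For each integer $t$ modulo $2^k$, define
$$
\sigma_t \asg{x,b,w} \ = \
\asg{x, \ \ b \oplus \varphi_x(w) \oplus \varphi_x(w+t), \ \ w+t},
$$
and let $\sigma_t$ fix all other assignments. Then $\sigma_0$ is the
identity, and $\sigma_s \sigma_t = \sigma_{s+t}$ because the two
occurrences of $\varphi_x(w+t)$ cancel. Hence the $\sigma_t$ form a
group $\Sigma$ of bijections, generated by $\sigma_1$. As $\preceq$
is simple, we can apply $\sigma_t$ in polynomial time. The problem is
thus in coNP: if $A$ is not smallest, some $t$ with
$\sigma_t(A) \prec A$ certifies this.

Given a $k$-bit string $x$ with $\varphi_x(0)=0$, take $n=2k+1$ and
compute $A=\asg{x,1,0}$ in polynomial time. The members of $[A]$ are
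the assignments
$$
\sigma_t(A) \ = \ \asg{x, \ 1 \oplus \varphi_x(t), \ t}.
$$
Such an assignment precedes $A$ iff its middle bit is 0, that is, iff
$t$ satisfies $\varphi_x$. So $A$ is smallest in $[A]$ iff
$\varphi_x$ is unsatisfiable.
\myqed

\medskip
To illustrate the construction, suppose $w$ has two bits and only
$w=10$ satisfies the formula. Then $\sigma_1$ moves $A$ around the
cycle
$$
\asg{x,1,00} \to \asg{x,1,01} \to \asg{x,0,10} \to \asg{x,1,11}
\to \asg{x,1,00},
$$
which drops below $A$ just at the satisfying truth assignment.

Two ideas in the proof are borrowed. Defining symmetries through
positions comes from \cite{nw,walsh}. The involution
$(b,w) \mapsto (b \oplus \varphi_x(w),w)$ is the usual way to
evaluate a function reversibly \cite{toffoli}, and $\sigma_t$ is the
shift $w \mapsto w+t$ conjugated by this involution.

Note that $\Sigma$ depends only on $\preceq$ and $n$, and not on the
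formula being tested. By padding $x$, we may use any $n \geq 2|x|+1$,
so the proof also covers orderings defined only on square matrices.
Our group differs from that of \cite{nw}, which is a conjugate of the
row and column group. In both groups, however, every element has a
short name and is easy to apply. Without this property, there would
be little to prove. We could swap $\asg{x,0,0}$ with $\asg{x,1,0}$
for exactly those $x$ with $\varphi_x$ unsatisfiable, making
$\asg{x,1,0}$ smallest in its class iff $\varphi_x$ is satisfiable.
This gives NP-hardness even under many-one reductions, but only by
making the symmetry itself hard to apply.

Note also that $\Sigma$ is easy to break if we do not insist on the
smallest assignment. Each class among the first $2^{2k+1}$ positions
has exactly one member with $w=0$, and all other classes are
singletons. Keeping these assignments is sound and complete, and can
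be checked in polynomial time. So the gap found by Blass and Gurevich
\cite{bg} between some canonical member and the first member arises,
for every simple ordering, in the orbits of a cyclic group.

\section{Breaking Row and Column Symmetry}

Narodytska and Walsh also prove that finding the smallest matrix up
to row and column symmetry is NP-hard for the Snake-Lex and Gray code
orderings \cite[Propositions 4 and 5]{nw}. They reduce from the
lexicographical case, using dummy rows and columns for the one and a
lemma on cloned columns for the other. We show that the classical
idea for the lexicographical case, that an extremal matrix of a graph
exposes a clique \cite{bl,clgr}, handles all three orderings at once.

\begin{mytheorem}
\label{p:matrix}
For each of the lexicographical, Gray code and Snake-Lex orderings,
it is NP-hard to find the smallest matrix obtainable from a given 0/1
matrix by permuting its rows and columns.
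\end{mytheorem}
\myproof
We reduce from {\sc Clique}. Let $G$ be a simple graph with at least
one edge and at least $k \geq 2$ vertices. Let $M$ be the incidence
matrix of two disjoint copies of $G$, with a row for each edge and a
column for each vertex. Call a row vector a {\em pair} if it has
exactly two ones. The rows of any matrix in $[M]$ are distinct pairs.
A pair is {\em right} if its ones lie in the last $k$ columns, and
{\em left} if they lie in the first $k$. There are $q=k(k-1)/2$ pairs
of each kind. No pair is of both kinds, as $M$ has at least $2k$
columns.

Each of the three orderings compares two matrices in $[M]$ at the
first row where they differ, using an ordering on pairs that depends
only on the row number. For the Gray code, this holds because the
rows above contain an even number of ones. In every case, a pair that
starts with more zeros, in the direction of reading, is smaller.
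Hence the left pairs precede all other pairs in the even rows of
Snake-Lex, and the right pairs precede all other pairs in the
remaining cases.

We build a matrix $T$ greedily, in polynomial time. Its $i$th row is
the smallest pair, in the ordering for row $i$, that does not occur
above it. For the lexicographical and Gray code orderings, we stop
after $q$ rows, so $T$ lists all the right pairs. For Snake-Lex, we
stop after $2q$ rows, so $T$ lists all the right pairs in its odd
rows and all the left pairs in its even rows. Let $M'$ be the
smallest matrix in $[M]$. We claim that $M'$ begins with $T$ iff $G$
has a clique of size $k$.

Suppose $M'$ begins with $T$. Then every right pair is a row of $M'$,
so the vertices of its last $k$ columns form a clique. This clique
lies within one copy of $G$.

Conversely, suppose $G$ has a clique of size $k$. Move one copy of it
to the last $k$ columns, and the other to the first $k$. Every right
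or left pair is now a row, so permuting rows gives a matrix
$N \in [M]$ that begins with $T$. If $M'$ does not begin with $T$,
let $i$ be the first row where they differ. Row $i$ of $M'$ is a pair
that does not occur above it, so it is larger than row $i$ of $T$ by
the greedy choice. Then $N$ is smaller than $M'$, a contradiction.
\myqed

\medskip
Transposing $M$ gives the same result when matrices are read column
by column. Note that Proposition~\ref{p:matrix}, like the two results
of \cite{nw} that it replaces, is about finding the smallest matrix
rather than recognising it.

\section{Conclusions}

We have given a direct proof that every simple ordering has a group
of symmetries on complete assignments for which recognising the
smallest member of a class is NP-hard. The proof uses one explicit
cyclic group and the NP-completeness of SAT. The symmetries are easy
to apply and another representative of each class is easy to
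recognise, so the hardness comes from asking for the smallest one.
For row and column symmetry, we showed that one reduction from
{\sc Clique} makes the smallest matrix NP-hard to find in the
lexicographical, Gray code and Snake-Lex orderings. We have not
addressed the conjecture of \cite{nw} that row and column symmetry is
also hard to break with other simple orderings.

\begin{thebibliography}{11}

\bibitem{clgr}
Crawford, J., Ginsberg, M., Luks, E., Roy, A.:
Symmetry-breaking predicates for search problems.
In: Proc. of KR'96 (1996) 148--159

\bibitem{snakelex}
Grayland, A., Miguel, I., Roney-Dougal, C.:
Snake lex: An alternative to double lex.
In: Proc. of CP 2009. LNCS 5732, Springer (2009) 391--399

\bibitem{nw}
Narodytska, N., Walsh, T.:
Breaking symmetry with different orderings.
arXiv:1306.5053 (2013)

\bibitem{walsh}
Walsh, T.:
On the complexity of breaking symmetry.
In: Proc. of the 11th International Workshop on Symmetry in
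Constraint Satisfaction Problems (2011). Numbering as in
arXiv:2005.08954

\bibitem{bg}
Blass, A., Gurevich, Y.:
Equivalence relations, invariants, and normal forms.
SIAM Journal on Computing {\bf 13}(4) (1984) 682--689

\bibitem{st}
Scheder, D., Tantow, J.:
PLS-completeness of string permutations.
arXiv:2505.02622 (2025)

\bibitem{abr}
Anders, M., Brenner, S., Rattan, G.:
The complexity of symmetry breaking beyond lex-leader.
In: Proc. of CP 2024. LIPIcs 307 (2024), article 3

\bibitem{cook}
Cook, S.A.:
The complexity of theorem-proving procedures.
In: Proc. of the 3rd ACM Symposium on Theory of Computing (1971)
151--158

\bibitem{karp}
Karp, R.M.:
Reducibility among combinatorial problems.
In: Complexity of Computer Computations. Plenum Press (1972) 85--103

\bibitem{toffoli}
Toffoli, T.:
Reversible computing.
In: Proc. of ICALP 1980. LNCS 85, Springer (1980) 632--644

\bibitem{bl}
Babai, L., Luks, E.M.:
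Canonical labeling of graphs.
In: Proc. of the 15th ACM Symposium on Theory of Computing (1983)
171--183

\end{thebibliography}

\end{document}
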